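# The Price of Finding an Exploratory Policy in Sparse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in $s$-sparse linear MDPs with dimension $d$, horizon $H$ and $N$ episodes. A policy whose feature covariance has eigenvalues at least $C$ exists, but is unknown. For constant $C$, Hao, Lattimore, Szepesvári and Wang showed that regret can be linear while $N\le d$, and obtained regret $\tilde O((sN)^{2/3})$ when an oracle supplies the policy. We strengthen the lower bound and remove the oracle from the upper bound. Up to logarithms and powers of $H$, the minimax regret is at least
$$\min\Big\{N,\ \sqrt{sdN},\ \frac{sd}{C}+\frac{(sN)^{2/3}}{C^{1/3}}\Big\}.$$
This rate is attained when the exploratory features have light tails. With no tail condition, it is attained with $s^2d/C$ in place of $sd/C$. Not knowing the exploratory policy therefore costs a single additive term, linear in $d$, however many actions there are.

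## 1 Introduction

Sparse regression needs few samples when the design is well conditioned. In a linear bandit, a well-conditioned design can be computed before play begins. In reinforcement learning (RL), the design depends on the unknown dynamics.

Hao, Lattimore, Szepesvári and Wang (2021), henceforth HLSW, made this obstacle precise. Their lower bound gives linear regret for $N\le d$ even when an exploratory policy exists. Their upper bound, stated as $\tilde O(H^{4/3}(sN/C)^{2/3})$, assumes that the policy is given. These results leave open what a learner without the oracle can do once $N>d$. For large action sets, the best guarantee we know of is the $\sqrt{sdN}$ rate of global optimism, which makes no use of the exploratory policy. This suggests the question:

> *How much regret does it take to find an exploratory policy?*

**Contribution.** Write $\kappa=\min\{H/C,\,1/C^2\}$.

- We prove a lower bound for all $N$, in which the search for an exploratory policy costs $\tilde\Omega(Hsd/C)$. In particular, linear regret persists until $N\approx sd$, and this threshold is sharp. The construction hides an informative state behind a chain of noisy locks.
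- We give an algorithm that needs no oracle. It finds an exploratory policy in $\tilde O(H^3b\,sd/C)$ episodes, where $b\le 2s$ is a tail parameter that is logarithmic for sub-Gaussian features. Its regret is $\tilde O(H\kappa^{1/3}(sN)^{2/3})$ plus terms logarithmic in $N$. This leading term is optimal in $N,s,H$ and $C$, even among learners that have the oracle.

The main new step in the upper bound is that one dataset can serve a long adaptive sequence of exploration goals. The reason is that a state drawn from a rank-$s$ MDP reveals very little about the data used to reach it.

### 1.1 Related work

For sparse linear bandits, the worst-case rate is $\sqrt{sdN}$. Our instances contain the multi-task bandit used to prove this (Lattimore and Szepesvári, 2020, §24.3). Hao, Lattimore and Wang (2020) found the $N^{2/3}$ regime, and Jang, Zhang and Jun (2022) determined its rate $C^{-1/3}(sN)^{2/3}$. The idea of hiding an informative state is due to HLSW.

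Golowich, Moitra and Rohatgi (2024) learn sparse linear MDPs without any conditioning assumption, using a number of episodes polynomial in the number of actions. Kim, Iyengar and Zeevi (2024) state a $\sqrt N$ bound in terms of a restricted eigenvalue of the *uniform* policy, so no search is needed in their setting (see also Remark 3.8). Their $\sqrt{sdN}$ lower bound does not require a well-conditioned policy to exist. Sparse fitted Q-iteration was analyzed by HLSW and by Hao, Duan, Lattimore, Szepesvári and Wang (2021).

Wagenmaker et al. (2022) and Wagenmaker and Jamieson (2022) learn well-conditioned designs in general linear MDPs, with episode bounds of order at least $d^4$. Like them and Hazan et al. (2019), we reduce design to a sequence of reward problems.

Our search routine combines global optimism (Jin, Liu and Miryoosefi, 2021) with variance-sensitive pairwise tests in the spirit of Baraud (2011) and Foster and Krishnamurthy (2021). Our data reuse argument combines max-information (Dwork et al., 2015) with the known fact that one measure dominates all transitions of a low-rank MDP (see Huang, Chen and Jiang, 2023).

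## 2 Preliminaries

**Notation.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. The symbols $\tilde O$ and $\tilde\Omega$ also hide powers of $\log(dHN/C)$. We write $z=(x,a)$ for a state-action pair and $PV(z)=\sum_{x'}P(x'|z)V(x')$.

### 2.1 Problem definition

The MDP has finite state and action spaces $\mathcal X$ and $\mathcal A$, horizon $H$, and a known reward $r$ with values in $[0,1]$. The time-homogeneous kernel $P$ and the initial law $\xi_0$ are unknown. An episode produces $z_1,\dots,z_H,x_{H+1}$.

Policies may be randomized and history dependent, so a mixture of policies is again a policy. Let $V_h^\pi$ and $V_h^*$ be the usual value functions, and put
$$R_N=\sum_{n=1}^N\big(V_1^*-V_1^{\pi_n}\big)(x_1^n),\qquad \bar{\mathbb E}^\pi f=\mathbb E^\pi\Big[\frac1H\sum_{h=1}^Hf(z_h)\Big].$$

### 2.2 Sparse linear MDPs

**Definition 2.1.** Let $\phi:\mathcal X\times\mathcal A\to[-1,1]^d$ be known. The MDP is *$s$-sparse* if $P(\cdot|z)=\sum_{i=1}^d\phi_i(z)\psi_i(\cdot)$ for unknown signed measures $\psi_i$, at most $s$ of which are nonzero.

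For every $V$, the function $PV$ then equals $\phi^\top w$ for some $s$-sparse $w$. We write $\Sigma^\pi=\bar{\mathbb E}^\pi\phi\phi^\top$.

## 3 Hardness of finding an exploratory policy

**Definition 3.1 (Exploratory policy).** For $b\ge1$, a policy $\pi$ is *$(C,b)$-exploratory* if every $2s$-sparse unit vector $v$ satisfies
$$\bar{\mathbb E}^\pi\min\{(\phi^\top v)^2,b\}\ge C. \tag{1}$$

**Remark 3.2.** Since $(\phi^\top v)^2\le2s$, the condition $\sigma_{\min}(\Sigma^\pi)\ge C$ of HLSW implies (1) with $b=2s$. So does their restricted eigenvalue condition with constant $2C$. We may always take $b\le 2s$, and necessarily $C\le1$.

Light tails permit a smaller $b$. We have
$$\min\{t,b\}\ge t-t^2/(4b). \tag{2}$$
Hence clipping at $b$ loses at most a quarter of the second moment whenever $\bar{\mathbb E}^\pi(\phi^\top v)^4\le b\,\bar{\mathbb E}^\pi(\phi^\top v)^2$. For $O(1)$-sub-Gaussian features, clipping at $b=O(\log(2/C))$ loses at most $C/2$.

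**Theorem 3.3 (Minimax lower bound).** There is an absolute constant $c>0$ with the following property. Let $\min\{s,H,d/s,1/C\}\ge1/c$ and $N\ge1$, and fix any algorithm.

**(a)** Some $s$-sparse MDP has a stationary $(C,1)$-exploratory policy $\pi_e$ with $\sigma_{\min}(\Sigma^{\pi_e})\ge C$, and satisfies
$$\mathbb ER_N\ge cH\min\Big\{N,\ \sqrt{sdN},\ \frac dC+\kappa^{1/3}(sN)^{2/3}\Big\}.$$
If the learner is given $\pi_e$, the same holds without the term $d/C$.

**(b)** If also $H\ge(\log d)/c$, then some $s$-sparse MDP has a stationary $(C,O(\log^5d))$-exploratory policy $\pi_e$ with $\sigma_{\min}(\Sigma^{\pi_e})\ge C$, and satisfies
$$\mathbb ER_N\ge \frac{H}{\operatorname{polylog}d}\,\min\Big\{N,\ \sqrt{sdN},\ \frac {sd}C+\kappa^{1/3}(sN)^{2/3}\Big\}.$$

*Proof.* The claims below are proved in Appendix B.

**Step 1: Construct the instances.** The states are:

- a start $x_0$ and a bandit state $x_{\rm u}$;
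- absorbing states $x_{\rm g}$ and $x_{\rm b}$;
- a chain $y_0,\dots,y_L$, ending in the informative state $y_L$.

The reward is $1$ at $x_{\rm g}$ and $0$ elsewhere.

Fix integers $k\ge1$ and $q\ge40$, and reals $\alpha\in(0,1]$, $\omega\in[1/H,1/64]$ and $0<\Delta\le\min\{1/(2k),\sqrt{q/N}/100\}$. Assume $H\ge128(L+1)$, and put $\rho=16L/H$ and $\eta=(L+1)^{-2}$. We use three versions of the chain.

- *No lock:* $L=0$.
- *Short lock:* $L=1$ and $(k',q',\rho_0)=(1,kq,0)$.
- *Long lock:* $L=\lceil4\log d\rceil$ and $(k',q',\rho_0)=(k,q,L/(8H))$.

The unknowns are $\theta\in\{0,\dots,q\}^k$ and a key $\vartheta\in[q']^{k'}$. Each state $x\ne x_0$ has a coordinate with $\psi_x=\delta_x$. There are also bandit coordinates $(i,j)\in[k]\times[q]$ and lock coordinates $(l,i,j)$ with $0\le l<L$, $i\in[k']$ and $j\in[q']$. Their measures are
$$\psi_{ij}=\frac\Delta H\mathbb 1\{\theta_i=j\}(\delta_{x_{\rm g}}-\delta_{x_{\rm u}}),\qquad \psi_{lij}=\frac{\rho}{k'}\mathbb 1\{\vartheta_i=j\}(\delta_{y_{l+1}}-\delta_{y_l}).$$
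Any remaining coordinates have $\psi=0$. The actions and their features are as follows.

| State | Action | Feature |
|---|---|---|
| $x_0$ | play | $e_{x_{\rm u}}$ |
| $x_0$ | explore | $\alpha e_{y_0}+(1-\alpha)e_{x_{\rm b}}$ |
| $x\neq x_0$ | wait | $e_x$ |
| $x_{\rm u}$ | guess $a\in[q]^k$ | $(1-\frac1H)e_{x_{\rm u}}+\frac1He_{x_{\rm g}}+\sum_ie_{(i,a_i)}$ |
| $y_l,\ l<L$ | guess $a\in[q']^{k'}$ | $(1-\rho_0)e_{y_l}+\rho_0e_{y_{l+1}}+\sum_ie_{(l,i,a_i)}$ |
| $y_L$ | sign vector $\zeta$ on all non-state coordinates | $\nu+\eta\zeta$ |

Here $\nu$ is a probability vector on the state coordinates. It has mass $\omega$ on each of $x_{\rm g}$ and $x_{\rm u}$, mass $14\omega$ on $x_{\rm b}$, and mass $2\rho\eta$ on each $y_l$ with $l<L$. The remaining mass, at least $1/2$, is on $y_L$. To obtain a common action set, duplicate actions.

The signs change the probabilities of $x_{\rm g}$ and $x_{\rm u}$ by at most $k\Delta/H\le\omega/2$. They change that of each $y_l$ by at most $2\rho\eta\le 1/2$. All transitions are therefore valid. The sparsity is at most $5(L+1)k$, and $5(L+1)kq$ coordinates suffice.

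**Step 2: Exhibit an exploratory policy.** Let $\pi_e$ flip a fair coin at $x_0$. Elsewhere it waits with probability $1/2$. Otherwise it guesses uniformly at $x_{\rm u}$, guesses $\vartheta$ in the lock, and draws uniform signs at $y_L$.

**Claim 3.4.** There is an absolute $c_1\in(0,1]$ such that every unit vector $v$, sparse or not, satisfies
$$\bar{\mathbb E}^{\pi_e}\min\{(\phi^\top v)^2,1\}\ge \frac{c_1\alpha}{(L+1)^5\,\omega H}.$$

For the long lock, we remove the logarithmic loss by replicating coordinates.

**Claim 3.5.** Let $m$ be even. Suppose the family has dimension $\lfloor d/m\rfloor$, sparsity at most $s/m$, and satisfies Claim 3.4 with right-hand side $C_0$. After duplicating actions, the same MDPs have an $s$-sparse representation in dimension $d$ in which every unit $v$ satisfies
$$\bar{\mathbb E}^{\pi_e}\min\{(\phi^\top v)^2,m\}\ge\min\{3/64,\ mC_0/16\}.$$

**Step 3: Decompose the regret.** Let $R$ be the largest expected regret over $(\theta,\vartheta)$. Let $\mathbb P_\theta$ be the law of the interaction when $\vartheta$ is uniform. An *entry* is an episode with $x_2=y_0$.

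**Claim 3.6.** The expected number of entries is at most $8\alpha R/H$. Moreover, $R\ge k\Delta HN/320$ if either of the following holds:

1. $R\le H^3\omega^2/(2000\,\alpha\Delta^2)$;
2. $\mathbb P_\theta(y_L\text{ is ever visited})\le1/100$ for every $\theta$.

**Step 4: Bound the chance of opening the lock.**

**Claim 3.7.** There is an absolute $c_2>0$ such that the following holds for $q\ge1/c_2$ and $kq\le d$. Put $n_0=c_2kq$ for the short lock and $n_0=c_2k^2q/L$ for the long lock. Under every $\mathbb P_\theta$, the state $y_L$ is visited during the first $n_0$ entries with probability at most $1/200$.

If $R\le Hn_0/(1600\alpha)$, Markov's inequality shows that more than $n_0$ entries occur with probability at most $1/200$. Condition 2 of Claim 3.6 then holds. Taking the largest permitted $\Delta$, we obtain for either lock
$$R\gtrsim H\min\{N,\ k\sqrt{qN},\ n_0/\alpha\}. \tag{3}$$

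**Step 5: Choose the parameters.** Take $q=\lfloor d/s\rfloor$ throughout.

*No lock.* Take $k=\lfloor s/10\rfloor$, $\omega H=\min\{H/64,c_1/C\}$ and $\alpha=C\omega H/c_1$. Then Claim 3.4 gives $C$, and $(\omega H)^2/\alpha\asymp\kappa$. Let $\Delta$ be the largest permitted value not exceeding $(\kappa/(kN))^{1/3}$. Claim 3.6 gives
$$R\gtrsim H\min\{\kappa/\Delta^2,\ k\Delta N\}\gtrsim H\min\{N,\sqrt{sdN},\kappa^{1/3}(sN)^{2/3}\}. \tag{4}$$
Here $\pi_e$ is the same for all instances, so (4) also holds when it is revealed.

*Short lock.* Take $k=\lfloor s/10\rfloor$, $\omega=1/H$ and $\alpha=32C/c_1$. Then (3) gives $R\gtrsim H\min\{N,\sqrt{sdN},d/C\}$.

*Long lock.* Take $m=16(L+1)^5$, $k=\lfloor s/(5m(L+1))\rfloor$, $\omega=1/H$ and $\alpha=C/c_1$, and apply Claim 3.5. If $k\ge1$, then (3) gives $R\ge H\min\{N,\sqrt{sdN},sd/C\}/\operatorname{polylog}d$. If $k=0$, then $s\le\operatorname{polylog}d$, and the short lock already gives this bound.

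Finally, combine each lock bound with (4), using $\max\{\min\{A,X\},\min\{A,Y\}\}\ge\frac12\min\{A,X+Y\}$. ∎

**Remark 3.8.** Without a lock, duplicating actions makes $\pi_e$ the uniform policy. By (4), good conditioning of the uniform policy cannot by itself give a rate below $N^{2/3}$ that is free of polynomial factors in $d$ and of $|\mathcal A|$. The bound stated by Kim, Iyengar and Zeevi (2024) would therefore need a further assumption. We do not use it.

## 4 Search, then commit

The learner knows $N,s,C$ and $b$. Put $\gamma=C/b$, $\epsilon=(4dHN/C)^{-c_0}$ and $\iota=\log(1/\epsilon)$. Here $c_0$, and $\bar c$ below, are large absolute constants.

We treat the initial draw as a transition at step $0$ from a dummy pair $z_0$, with $P(\cdot|z_0)=\xi_0$. Let $\mathcal G$ be the class of $[0,1]$-valued functions that equal $\phi^\top w$ on $\mathcal X\times\mathcal A$ for some $s$-sparse $w$. The value at $z_0$ is unconstrained within $[0,1]$.

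**The search routine.** A copy of $\mathrm{Search}(p,K)$ receives a sequence of queries $G\subseteq\mathcal X$. It answers each with a state of $G$ or with $\perp$. It keeps its stored episodes from one query to the next. Put
$$\beta=\bar c(s+K)\iota,\qquad n=\lceil768H^2\beta/p\rceil,\qquad n'=\lceil64\iota/p\rceil.$$

A *hypothesis* is a tuple $(g_0,\dots,g_{H-1})\in\mathcal G^H$, and its *value* is $g_0(z_0)$. Set $g_H=0$ and $V_h(x)=\max\{\mathbb 1_G(x),\max_ag_h(x,a)\}$ for $h\in[H]$. Summing over the stored step-$h$ transitions $(z,x')$, define
$$Z_h(g,g';V)=\sum_{(z,x')}\frac{g(z)-g'(z)}{g(z)+g'(z)+p}\Big(\frac{g(z)+g'(z)}2-V(x')\Big).$$
A hypothesis is *feasible* if $Z_h(g_h,g';V_{h+1})\le\beta$ for all $h<H$ and $g'\in\mathcal G$.

> **Algorithm 1: $\mathrm{Search}(p,K)$ on query $G$**
>
> 1. If no feasible hypothesis has value at least $p$, answer $\perp$. Otherwise choose one, and let $\pi$ be its greedy policy.
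> 2. *Test.* Run $\pi$ for $n'$ episodes. If fewer than $3pn'/8$ of them visit $G$, run $\pi$ for $n$ more episodes, store these as a new batch, and return to line 1.
> 3. *Probe.* Run $\pi$ for $n'$ fresh episodes. Answer the first state of $G$ seen in steps $1,\dots,H$, or $\perp$ if there is none.
>
> Abort upon storing $\lceil4dH\iota\rceil$ batches in total.

**The outer algorithm.** Let $\mathcal V$ be an $\epsilon$-net, in the $\ell_1$ norm, of the $2s$-sparse unit vectors, with $\log|\mathcal V|\lesssim s\iota$. Put $f_v=\min\{(\phi^\top v)^2,b\}/b$ and $B=8\log(|\mathcal V|/\epsilon)$. Given previously selected pairs $\hat z_1,\dots,\hat z_{t-1}$, define the exponential weights of Freund and Schapire (1997):
$$W_t(v)=\exp\Big(-\sum_{i<t}f_v(\hat z_i)\Big),\qquad \bar f_t=\frac{\sum_{v\in\mathcal V}W_t(v)f_v}{\sum_{v\in\mathcal V}W_t(v)}. \tag{5}$$
All choices and ties are resolved by fixed rules. There are three phases.

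- **Search phase.** Let $\ell=\lceil\log_2(2/\gamma)\rceil+1$. For $0\le j<\ell$, keep a separate copy of $\mathrm{Search}(p_j,K_j)$, where $p_j=2^j\gamma/(2\ell)\le1$ and $K_j=\lceil2^jB\rceil$.
  - In round $t$, query the copies $j=0,1,\dots$ in turn with $G_{tj}=\{x:\max_a\bar f_t(x,a)\ge2^{-j}\}$, until some copy $j_t$ returns a state. Abort if none does.
  - Let $\hat z_t$ consist of that state and the action maximizing $\bar f_t$ there.
  - Let $\pi_t$ be the probed policy, modified to maximize $\bar f_t$ on $G_{tj_t}$. Let $n_t'$ be the length of the probe.
  - Stop once $\sum_t2^{-j_t}\ge B$. Output the mixture $\mu$ of the $\pi_t$ with weights proportional to $n'_t$.
- **Refinement phase (optional).** Restart (5) and perform $\lceil8B/\gamma\rceil$ rounds. In round $t$, run sparse fitted Q-iteration with reward $\bar f_t$ on fresh episodes of $\mu$, to obtain an $H\gamma/2$-optimal policy. Run this policy once, and let $\hat z_t$ be the pair at a uniformly random step. At the end, replace $\mu$ by the uniform mixture of these policies.
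- **Commit phase.** Run $\mu$ for $N_1$ fresh episodes, apply sparse fitted Q-iteration with reward $r$, and follow the resulting policy thereafter.

*Sparse fitted Q-iteration* sets $\hat V_{H+1}=0$. Using all transitions $(z_i,x_i')$ in its dataset, it computes for $h=H,\dots,1$
$$\hat g_h\in\arg\min_{g\in H\mathcal G}\sum_i\big(g(z_i)-\hat V_{h+1}(x_i')\big)^2,\qquad \hat V_h=\min\{H,\max_a(r+\hat g_h)\}.$$
It returns the policy that is greedy for $r+\hat g_h$.

**Theorem 4.1 (Regret without an oracle).** Suppose the MDP is $s$-sparse and has a $(C,b)$-exploratory policy, unknown to the learner. With the sample sizes of Appendix A, the algorithm satisfies the following.

**(a)** Without refinement,
$$\mathbb ER_N=\tilde O\Big(\frac{H^4b\,sd}{C}+\frac{H^{5/3}(sN)^{2/3}}{C^{1/3}}\Big).$$

**(b)** With refinement,
$$\mathbb ER_N=\tilde O\Big(\frac{H^4b\,sd}{C}+\frac{H^3(bs)^3}{C^4}+H\kappa^{1/3}(sN)^{2/3}\Big).$$

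In particular, both bounds hold with $b=2s$ whenever some policy has $\sigma_{\min}(\Sigma^\pi)\ge C$.

The proof is in Appendix A. For very large $N$, we also use the following standard consequence of global optimism. A proof is included in Appendix B.7 for completeness.

**Proposition 4.2.** Some algorithm has $\mathbb ER_N=\tilde O(H^{3/2}\sqrt{sdN})$ on every $s$-sparse MDP.

## 5 Comparison with linear bandits

Running whichever algorithm has the smaller guarantee gives the following.

**Corollary 5.1.** Assume the conditions of Theorem 3.3(b), and let $\bar c\log^5d\le b\le\operatorname{polylog}d$. Up to logarithms and powers of $H$, the minimax regret over $s$-sparse MDPs that have a $(C,b)$-exploratory policy is
$$\min\big\{N,\ \sqrt{sdN},\ sd/C+C^{-1/3}(sN)^{2/3}\big\}.$$
For the class defined only by $\sigma_{\min}(\Sigma^{\pi_e})\ge C$, this is the minimax rate when $N\le sd/C^2$ or $N\ge s^2d^{3/2}/C$. It is within a factor $s$ of the minimax rate for all other $N$.

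For constant $C$, the rate has four regimes.

| Episodes | Minimax regret |
|---|---|
| $N\le sd$ | $N$ |
| $sd\le N\le s^{1/2}d^{3/2}$ | $sd$ |
| $s^{1/2}d^{3/2}\le N\le d^3/s$ | $(sN)^{2/3}$ |
| $N\ge d^3/s$ | $\sqrt{sdN}$ |

The last two rates also occur in sparse linear bandits. The plateau at $sd$ is specific to RL: it is the price of finding the design. For example, take $s$ and $C$ fixed and $N=d^{3/2}$. Global optimism guarantees regret $d^{5/4}$, while the optimal regret is $\tilde\Theta(d)$, with no tail condition.

## 6 Discussion

The obstacle identified by HLSW is larger than their bound shows, but it has to be overcome only once. Three questions remain open. We do not know whether the factor $b$ is necessary for heavy-tailed features. The powers of $H$ are matched only in the $N^{2/3}$ term. Finally, our algorithms enumerate supports and are not computationally efficient.

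## Appendix A. Proof of Theorem 4.1

The class $\mathcal G$ has a sup-norm $\epsilon$-net of log-size $O(s\iota)$, by a volume argument on each support. Every count below, including episodes, queries and $1/p$, is bounded by a fixed polynomial in $dHN\iota/C$. For large $c_0$, we therefore have three simplifications:

- logarithms of these counts are at most $\iota$;
- accumulated discretization errors are at most $1$;
- a union of this many events of probability $O(\epsilon)$ has probability at most $1/N$.

"With high probability" refers to the complement of such a union. Failure adds at most $H$ to the expected regret.

We use two lemmas, proved in Appendix B.

**Lemma A.1 (Search).** Suppose that each query to $\mathrm{Search}(p,K)$ is a deterministic function of its earlier answers, and that no query follows its $K$th returned state. With high probability:

- it does not abort, and every probe returns a state;
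- it returns a state whenever some policy visits $G$ with probability at least $p$;
- it uses $\tilde O(dH^3(s+K)/p)$ episodes over all queries together.

**Lemma A.2 (Fitted Q-iteration).** Run sparse fitted Q-iteration on $n\ge\bar cs^2\iota/C$ episodes of a $(C,b)$-exploratory policy, with a fixed reward in $[0,1]$. With high probability, its output $\hat\pi$ satisfies
$$\|V_1^*-V_1^{\hat\pi}\|_\infty\lesssim Hs\sqrt{H\iota/(Cn)}.$$
If $n\ge\bar cHs^3\iota/C^2$, it also satisfies $\|V_1^*-V_1^{\hat\pi}\|_\infty\lesssim (Hs/C)\sqrt{\iota/n}$.

**Step 1: The weights force coverage.** Since $e^{-y}\le1-y/2$ on $[0,1]$, round $t$ multiplies the total weight in (5) by at most $\exp(-\bar f_t(\hat z_t)/2)$. Hence $\sum_t\bar f_t(\hat z_t)\ge B$ implies
$$\sum_tf_v(\hat z_t)\ge B/2-\log|\mathcal V|\ge3B/8\qquad\text{for every }v\in\mathcal V.$$
Let $\mathbb E_t$ condition on everything before the probe or episode that produces $\hat z_t$. A failed probe counts as $f_v=0$. By Lemma C.1 and a union bound over $\mathcal V$, with high probability
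$$\sum_t\bar f_t(\hat z_t)\ge B\quad\Longrightarrow\quad\min_{v\in\mathcal V}\sum_t\mathbb E_tf_v(\hat z_t)\ge B/8. \tag{6}$$

**Step 2: Cost of the search phase.** Generate the episodes of each copy from its own independent random tape. The pairs $\hat z_t$, and hence all queries, are determined by the returned states. Once the other tapes are fixed, the queries to copy $j$ are therefore deterministic functions of its own answers. The phase has ended by the time this copy has returned $K_j$ states. Thus Lemma A.1 applies to every copy.

Let $F(x)=\max_a\bar f_t(x,a)$. The exploratory policy has $\bar{\mathbb E}^{\pi_e}F\ge\gamma$, while
$$F\le\gamma/2+\sum_{j<\ell}2^{-j}\mathbb 1_{G_{tj}}.$$
So for some $j$, the policy $\pi_e$ visits $G_{tj}$ with probability at least $p_j$. Every round therefore returns a state.

Since $(s+K_j)/p_j=\tilde O(s/\gamma)$ for every $j$, the phase uses $\tilde O(H^3b\,sd/C)$ episodes.

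**Step 3: Quality of $\mu$.** We have $\bar f_t(\hat z_t)\ge2^{-j_t}$, so (6) applies when the phase stops. The policy $\pi_t$ agrees with the probed policy until the first visit to $G_{tj_t}$. Summing over the episodes of the probe gives
$$\mathbb E_tf_v(\hat z_t)\le n_t'H\,\bar{\mathbb E}^{\pi_t}f_v.$$
Also, $\sum_tn_t'\lesssim(\iota\ell/\gamma)\sum_t2^{-j_t}\lesssim\iota^2B/\gamma$. Thus $\bar{\mathbb E}^\mu f_v\gtrsim\gamma/(H\iota^2)$ on $\mathcal V$.

The map $v\mapsto f_v(z)$ is $2$-Lipschitz in $\ell_1$. It follows that $\mu$ is $(C',b)$-exploratory with $C'\asymp C/(H\iota^2)$.

**Step 4: Refinement.** The optimal expected return for the reward $\bar f_t$ is at least $H\gamma$. By Lemma A.2 with $C'$, it takes $\tilde O(H^2s^2/(C\gamma^2))$ episodes to find an $H\gamma/2$-optimal policy. Then $\mathbb E_t\bar f_t(\hat z_t)\ge\gamma/2$ in every round.

Lemma C.1 gives $\sum_t\bar f_t(\hat z_t)\ge2B-\iota\ge B$. By (6), the uniform mixture has $\bar{\mathbb E}f_v\ge\gamma/72$ on $\mathcal V$, so it is $(C/100,b)$-exploratory. The phase uses $\tilde O(H^2(bs)^3/C^4)$ episodes.

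**Step 5: Commit.** Each episode before committing costs at most $H$. Suppose $\mu$ is $(\tilde C,b)$-exploratory, and take
$$N_1=\lceil\bar c\iota(H/\tilde C)^{1/3}(sN)^{2/3}\rceil.$$
If $N_1\le N$, then $N\ge s^2H/\tilde C$, and hence $N_1\ge\bar cs^2\iota/\tilde C$. The first bound of Lemma A.2 shows that this phase has regret $\tilde O(H(H/\tilde C)^{1/3}(sN)^{2/3})$. If $N_1>N$, that bound is trivial.

Taking $\tilde C=C'$ proves (a). Taking $\tilde C=C/100$ proves (b) when $C\le1/H$.

When $C>1/H$, take $\tilde C=C/100$ and $N_1=\lceil(sN/\tilde C)^{2/3}+\bar cHs^3\iota/\tilde C^2\rceil$. The second bound of Lemma A.2 gives regret $\tilde O(H(sN/C)^{2/3}+H^2s^3/C^2)$. The last term is absorbed by the middle term of (b). ∎

## Appendix B. Additional proofs

### B.1 Proof of Claim 3.4

We first show that every state other than $x_0$ has expected time fraction $\gtrsim f:=\alpha/((L+1)\omega H)$.

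The state $x_{\rm u}$ is reached at step $2$ with probability $1/2$, and is left at rate at most $2/H$.

An entry has probability $\alpha/2$. After an entry, each lock state takes expected time at most $2/\rho=H/(8L)$. So with probability at least $1/2$, the whole chain is traversed within $H/4$ steps. Lock states are left at rate $O(L/H)$, and $y_L$ at rate $O(\omega)$. Their first sojourns, truncated at $H/4$ steps, therefore have expected lengths $\gtrsim H/(L+1)$ and $\gtrsim1/\omega$, respectively.

Each step at $y_L$ leads to each of $x_{\rm g}$ and $x_{\rm b}$ with probability at least $\omega/4$. Each is thus reached by step $3H/4$ with probability $\gtrsim\alpha$. This proves the assertion about time fractions.

Now let $v$ be a unit vector. Suppose its state coordinates carry at least half of its squared norm. Then $v_x^2\ge1/(2L+8)$ for some $x$, and waiting at $x$ contributes $\gtrsim f/(L+1)$.

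Otherwise, the Paley–Zygmund inequality gives $\mathbb P(|\zeta^\top v|\ge1/2)\ge1/12$. By symmetry, $\mathbb P(|(\nu+\eta\zeta)^\top v|\ge\eta/2)\ge1/24$. The state $y_L$ then contributes $\gtrsim f\eta^2$. ∎

### B.2 Proof of Claim 3.5

Replace each coordinate by a block of $m$ coordinates. Append to every action a vector $\xi\in\{\pm1\}^d$ that sums to zero on each block and is unrestricted on leftover coordinates. Put
$$\phi'=\tfrac12(\phi\otimes\mathbf 1_m+\xi),\qquad\psi'=\tfrac2m\,\psi\otimes\mathbf 1_m,$$
where the tensor products are padded with zeros. The dynamics are unchanged and do not depend on $\xi$. Let $\pi_e$ draw $\xi$ uniformly.

Write a unit vector as $v=\bar v\otimes\mathbf 1_m/\sqrt m+v^\perp$, where $v^\perp$ sums to zero on each block. Then
$$2\phi'^\top v=\sqrt m\,\phi^\top\bar v+S,\qquad S=\xi^\top v^\perp.$$
The variable $S$ is a sum of independent symmetric terms bounded by $\sqrt m$, and $\|v^\perp\|_2^2\le\mathbb ES^2\le2$. Hence $\mathbb ES^4\le(m+6)\mathbb ES^2\le4m\,\mathbb ES^2$.

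Given $\phi$ and $|S|$, the two summands have nonnegative product with probability at least $1/2$. Using (2),
$$\bar{\mathbb E}\min\{4(\phi'^\top v)^2,4m\}\ge\tfrac12\max\big\{\tfrac34\|v^\perp\|_2^2,\ mC_0\|\bar v\|_2^2\big\}.$$
One of the two squared norms is at least $1/2$, which proves the claim. ∎

### B.3 Proof of Claim 3.6

Playing and then guessing earns at least $\sum_{t=0}^{H-2}(1-(1-1/H)^t)\ge H/4$. An exit from the chain goes to $x_{\rm b}$ with probability $7/8$, so exploring earns at most $H/8$. The expected number of exploring episodes is therefore at most $8R/H$. This proves the first assertion.

For the second, we may assume $R\le HN/16$. At least $N/2$ episodes then start with "play" in expectation.

Let $T$ count the visits to $x_{\rm u}$ at steps $h\le H/2$. Let $T_{ij}$ count those in which a guess with $a_i=j$ is made. The exit probability from $x_{\rm u}$ is at most $3/(2H)$, so $\mathbb E_\theta T\ge NH/20$. For the same reason, at these steps
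$$V_{h+1}^*(x_{\rm g})-V_{h+1}^*(x_{\rm u})\ge\sum_{0\le t<H/2}\Big(1-\frac3{2H}\Big)^t\ge \frac H8.$$
Summing action gaps gives, for $\theta\in[q]^k$,
$$R\ge\frac\Delta8\sum_{i=1}^k\mathbb E_\theta[T-T_{i\theta_i}].$$

Let $\theta^{-i}$ be $\theta$ with its $i$th entry set to $0$. Let $\delta_i$ be the average of $\mathrm{TV}(\mathbb P_{\theta^{-i}},\mathbb P_\theta)$ over $\theta\in[q]^k$. Since $\sum_jT_{ij}\le NH/2$, the average of $\mathbb E_\theta T_{i\theta_i}$ is at most $(NH/2)(1/q+\delta_i)$. It therefore suffices to show that $\delta_i\le1/40$.

We bound each one-step KL divergence by the $\chi^2$ divergence.

- A guess at $x_{\rm u}$ with $a_i=\theta_i$ contributes at most $2\Delta^2/H$. Averaged over $\theta_i$, these contributions total at most $2\Delta^2N/q$.
- A sign action at $y_L$ contributes at most $4\Delta^2/(H^2\omega)$. An entry contains at most $1/(16\omega)$ such actions in expectation.

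The chain rule and the inequalities of Pinsker and Jensen give
$$\delta_i\le\sqrt{\Delta^2N/q+R\alpha\Delta^2/(H^3\omega^2)}.$$
Under condition 1, this is at most $1/40$.

Under condition 2, apply the same bound to the histories stopped at the first visit to $y_L$. These contain no sign actions. Stopping changes the total variation by at most $1/100$, so $\delta_i\le1/100+\Delta\sqrt{N/q}\le1/40$. ∎

### B.4 Proof of Claim 3.7

*Short lock.* Couple the learner with a run in which the lock never opens. That run is independent of $\vartheta$ and makes at most $n_0H$ lock guesses in its first $n_0$ entries. The opening probability is thus at most $n_0H\rho/(kq)=16c_2$.

*Long lock.* Stop the interaction at the first visit to $y_L$ or after $n_0$ entries. For an entry, define
$$F=\frac1{Hk}\sum_{\text{lock guesses }a}|\{i:a_i=\vartheta_i\}|.$$
The conditional probabilities of advancing during that entry sum to some $S\le L/8+16LF$. If $U$ counts the advances, then $\mathbb E\exp(U-(e-1)S)\le1$. So an entry opens the lock while having $F\le1/128$ with probability at most $e^{-L/2}$.

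Let $F^\dagger$ be the value of $F$ in the opening entry, and $0$ if there is none. Then
$$\mathbb P_\theta(\text{open})\le n_0e^{-L/2}+128\,\mathbb E_\theta F^\dagger\le c_2+128\,\mathbb E_\theta F^\dagger.$$

Let $\hat\vartheta$ be the lock guess made at a uniformly random step $h\in[H]$ of the opening entry. If there is no such guess, let it be a fixed vector. Then $\mathbb E_\theta F^\dagger\le\frac1k\sum_i\mathbb P_\theta(\hat\vartheta_i=\vartheta_i)$.

Compare with the key whose $i$th entry is set to $0$. A guess with $a_i=\vartheta_i$ contributes at most $2(\rho/k)^2/\rho_0=4096L/(Hk^2)$ to the KL divergence. There are at most $n_0H$ guesses. Averaging over $\vartheta_i$ and applying Pinsker's inequality gives
$$\mathbb P_\theta(\hat\vartheta_i=\vartheta_i)\le\frac1q+\sqrt{\frac{2048Ln_0}{k^2q}}\le c_2+\sqrt{2048c_2}.$$
A small enough $c_2$ proves the claim. ∎

### B.5 Proof of Lemma A.1

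Write $D(g,g')=(g-g')^2/(g+g'+p)$. Let $\pi_j$ denote the policy of the $j$th stored batch.

**Step 1: A fixed target.** Fix $h$, $g\in\mathcal G$ and $V:\mathcal X\to[0,1]$. Let $X$ be the summand of $Z_h(g,PV;V)$ from an episode of batch $j$, and let $\bar D_j=\mathbb E^{\pi_j}D(g,PV)(z_h)$. Conditionally on earlier episodes,
$$|X|\le1,\qquad \mathbb EX=\bar D_j/2,\qquad \mathbb EX^2\le3\bar D_j/2.$$
The last bound uses $(u-y)^2\le u+y$ for $u,y\in[0,1]$. Therefore
$$\mathbb Ee^{-X/6}\le1-\mathbb EX/6+\mathbb EX^2/36\le e^{-\bar D_j/24}.$$
The product $M$ of the factors $e^{\bar D_j/24-X/6}$ over the stored episodes is thus a nonnegative supermartingale.

**Step 2: Adaptive targets.** Let $\bar p(x)=\max_zP(x|z)$, where the maximum includes $z_0$. The functions $P(x|\cdot)$ span a space of dimension at most $s+1$. Lemma C.2 gives pairs $z^i$ with $\bar p(x)\le\sum_iP(x|z^i)$. Hence
$$\sum_x\bar p(x)\le s+1.$$
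Put $w(x)=n'H\bar p(x)$ and $w(\perp)=1$. Whatever the past, a probe returns $x$ with probability at most $w(x)$.

Fix a possible sequence of answers $\sigma$. It determines the next query $G_\sigma$. Let $A$ be the running product of the factors
$$\mathbb 1\{i\text{th answer}=\sigma_i\}/w(\sigma_i),\qquad i\le|\sigma|,$$
each included when the corresponding answer is given. Each factor has conditional mean at most $1$.

Fix $h$ and net points $g,\tilde g\in\mathcal G$, with $0$ included in the net. Form $M$ for $V=\max\{\mathbb 1_{G_\sigma},\max_a\tilde g\}$. Probe episodes are not stored, so $A$ and $M$ change at different times. Hence $AM$ is a nonnegative supermartingale. By Ville's inequality,
$$\mathbb P\big(\text{the first answers are }\sigma\text{, and afterwards }M\ge e^{(\beta-1)/6}\text{ at some time}\big)\le e^{-(\beta-1)/6}\prod_iw(\sigma_i).$$

Let $T$ bound the number of queries. Each $\sigma$ contains at most $K$ states, so
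$$\sum_\sigma\prod_iw(\sigma_i)\le T\big(1+Tn'H(s+1)\big)^K=e^{O(K\iota)}.$$
Take a union bound over $\sigma$, $h$ and the net. The summands and $D$ are $O(1/p)$-Lipschitz in the sup norm, so the bound extends beyond the net.

We conclude that the following holds with high probability. Whenever line 1 is executed, every $g\in\mathcal G$ and every $V$ arising from a hypothesis for the current query satisfy
$$Z_h(g,PV;V)\ge\frac n4\sum_j\mathbb E^{\pi_j}D(g,PV)(z_h)-\beta. \tag{7}$$

Chernoff bounds give three further events, each with high probability. Every policy failing a test visits $G$ with probability below $p/2$. Every policy passing a test visits $G$ with probability at least $p/4$. Every probe returns a state. We work on all these events.

**Step 3: The truth is feasible.** Define $g_h=PV_{h+1}$ by backward induction. Its value is the largest probability of visiting $G$. The statistic $Z_h$ is antisymmetric in its first two arguments, so (7) makes this hypothesis feasible. Line 1 therefore answers $\perp$ only if every policy visits $G$ with probability below $p$.

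**Step 4: Feasible hypotheses fit the old batches.** Take a feasible hypothesis with value $v\ge p$, and put $u_h=g_h-PV_{h+1}$. For each stored batch $j$, define
$$e_{jh}=\mathbb E^{\pi_j}|u_h(z_h)|,\qquad D_{jh}=\mathbb E^{\pi_j}D(g_h,PV_{h+1})(z_h).$$
By feasibility and (7),
$$\sum_jD_{jh}\le8\beta/n\le p/(96H^2).$$

Let $m_{j0}=v$, let $m_{jh}=\mathbb E^{\pi_j}V_h(x_h)$ for $h\in[H]$, and let $m_j=\max_hm_{jh}\ge p$. Since $\mathbb E^{\pi_j}g_h(z_h)\le m_{jh}$, we have $m_{j,h+1}\le m_{jh}+e_{jh}$. By Cauchy–Schwarz,
$$e_{jh}^2\le(m_{jh}+m_{j,h+1}+p)D_{jh}\le3m_jD_{jh}.$$
Summing the increments gives $m_j\le v+\sqrt{m_jp/32}\le v+m_j/2$. Thus $m_j\le2v$, and
$$\sum_je_{jh}^2\le v^2/(16H^2). \tag{8}$$

**Step 5: Few batches are stored.** Suppose the greedy policy of this hypothesis fails its test and becomes $\pi_t$. Let $\tau_j$ be the first visit time of the set being queried when batch $j$ was stored. Telescoping until $\tau_t$ gives
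$$\sum_{h=0}^{H-1}\mathbb E^{\pi_t}\big[\mathbb 1\{\tau_t>h\}u_h(z_h)\big]=v-\mathbb P^{\pi_t}(\tau_t\le H)>v/2.$$

Apply Lemma C.2 to the span of $\mathcal G$, whose dimension is $d'\le d+1$. Then $u_h=\chi^\top\vec u_h$, where $\chi(z)$ and $\vec u_h$ lie in $[-1,1]^{d'}$. Define
$$\lambda_{jh}=\mathbb E^{\pi_j}[\mathbb 1\{\tau_j>h\}\chi(z_h)],\qquad \Lambda_{th}=\frac{p^2}{16H^2d'}I+\sum_{j<t}\lambda_{jh}\lambda_{jh}^\top.$$

For some $h$, we have $\lambda_{th}^\top\vec u_h>v/(2H)$. Since $|\lambda_{jh}^\top\vec u_h|\le e_{jh}$, inequality (8) gives $\|\vec u_h\|_{\Lambda_{th}}^2\le v^2/(8H^2)$. Therefore $\|\lambda_{th}\|^2_{\Lambda_{th}^{-1}}\ge2$.

Each stored batch thus at least triples one of $H$ determinants, regardless of the query it belongs to. The trace bound on these determinants gives
$$t\le Hd'\log_3(1+16tH^2d'/p^2)\le2dH\iota.$$
So the routine does not abort. It performs at most $t+K$ tests and $K$ probes, and uses at most $tn+(t+2K)n'=\tilde O(dH^3(s+K)/p)$ episodes. ∎

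### B.6 Proof of Lemma A.2

Put $u_h=\hat g_h-P\hat V_{h+1}=\phi^\top w_h$, where $w_h$ is $2s$-sparse, and let $e=\max_h\|w_h\|_1$. Since $|u_h|\le e$, backward induction gives
$$V_h^*-He\le\hat V_h\le V_h^{\hat\pi}+He.$$
So $\|\hat V_h-V_h^*\|_\infty\le He$, and $\hat\pi$ is $2He$-optimal. It remains to bound $e$.

Apply Lemma C.1 to the episode averages of $f_v$, for $v\in\mathcal V$. Their means are at least $C/b\ge C/(2s)$. With high probability, every $2s$-sparse $w$ therefore satisfies
$$\sum_i(\phi(z_i)^\top w)^2\ge\frac{nHC}4\|w\|_2^2\ge\frac{nHC}{8s}\|w\|_1^2. \tag{9}$$
Write $\varepsilon_i(V)=V(x_i')-PV(z_i)$. Since $P\hat V_{h+1}\in H\mathcal G$, least squares gives
$$\sum_iu_h(z_i)^2\le2\sum_iu_h(z_i)\varepsilon_i(\hat V_{h+1}). \tag{10}$$

*First bound.* Let $V$ be $0$ or of the form $\min\{H,\max_a(r+\tilde g)\}$, and let $u=g-PV$, where $g,\tilde g\in H\mathcal G$. Hoeffding's lemma, Ville's inequality and the net give, for all such choices and all sample sizes,
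$$2\sum_iu(z_i)\varepsilon_i(V)\le\tfrac12\sum_iu(z_i)^2+\beta_1,\qquad\beta_1=\bar cH^2s\iota. \tag{11}$$
Combining (9)–(11) gives $e\lesssim s\sqrt{H\iota/(Cn)}$.

*Second bound.* By (9) and (10),
$$e\le\frac{16s}{nHC}\max_h\Big\|\sum_i\phi(z_i)\varepsilon_i(\hat V_{h+1})\Big\|_\infty.$$
Split $\hat V_{h+1}$ into $V_{h+1}^*$ and the remainder. By Azuma's inequality and the net, the remainder contributes $O(He\sqrt{nHs\iota}+1)$ to the norm.

For $V_{h+1}^*$ we use a total variance argument, as in Azar, Munos and Kappen (2013). Time homogeneity gives
$$PV_{h+1}^*(x,a)\le V_h^*(x)\le V_{h+1}^*(x)+1.$$
So $U=H-V_{h+1}^*$ satisfies $(PU(x,a))^2\ge U(x)^2-2H$. The conditional variance of $V_{h+1}^*(x')$ at $(x,a)$ is thus at most
$$P(U^2)(x,a)-U(x)^2+2H.$$
By telescoping, the sum of these variances over an episode has mean at most $3H^2$ under any policy. It is also at most $H^3$. Since $n\ge H\iota$, Lemma C.1 bounds the total over $n$ episodes by $7nH^2$.

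Lemma C.3 now bounds the contribution of $V_{h+1}^*$ by $O(H\sqrt{n\iota})$. Altogether,
$$e\lesssim\frac sC\sqrt{\frac\iota n}+e\sqrt{\frac{Hs^3\iota}{C^2n}}.$$
For $n\ge\bar cHs^3\iota/C^2$, the last term can be absorbed into the left-hand side. ∎

### B.7 Proof of Proposition 4.2

Associate with $(g_1,\dots,g_H)\in(H\mathcal G)^H$ the functions $V_h=\min\{H,\max_a(r+g_h)\}$ and $V_{H+1}=0$. Call the tuple feasible if each $g_h$ is within $\beta_1$ of minimizing the squared loss for the target $V_{h+1}$ on all past transitions. In each episode, follow the greedy policy of a feasible tuple maximizing $V_1(x_1)$.

Inequality (11) holds for adaptively collected data. It shows that the true tuple is feasible. It also shows that for any feasible tuple, $u_h=g_h-PV_{h+1}$ has past sum of squares at most $4\beta_1$. By optimism, the regret of an episode is at most the expectation of $\sum_hu_h(z_h)$.

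With $\chi$ and $d'$ as in Appendix B.5, let $\Lambda_n=I/d'+\sum\chi\chi^\top$, summed over the transitions before episode $n$. Let $y_n=\sum_h\|\chi(z_h^n)\|^2_{\Lambda_n^{-1}}$. Then $\|\vec u_h\|_{\Lambda_n}^2\le5\beta_1$, and so
$$\sum_hu_h(z_h^n)\le\min\{H^2,\sqrt{5\beta_1Hy_n}\}.$$

Since $\det\Lambda_{n+1}\ge(1+y_n)\det\Lambda_n$, we have $\sum_n\min\{1,y_n\}\lesssim d\iota$. The regret is therefore $\tilde O(H^2d+H^{3/2}\sqrt{sdN})$. It is also at most $HN$, and $\min\{HN,H^2d\}\le H^{3/2}\sqrt{dN}$. ∎

## Appendix C. Supporting lemmas

**Lemma C.1.** Let $Y_t\in[0,1]$ be adapted, with conditional means $m_t$. Each of the following holds for all $T$ simultaneously, with probability at least $1-\delta$:
$$\sum_{t\le T}Y_t\le2\sum_{t\le T}m_t+\log\frac1\delta,\qquad \sum_{t\le T}Y_t\ge\frac12\sum_{t\le T}m_t-\log\frac1\delta.$$

*Proof.* Apply Ville's inequality, using $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$. ∎

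**Lemma C.2 (Barycentric spanner; Awerbuch and Kleinberg, 2008).** Let $\mathcal U$ be a $k$-dimensional space of real functions on a finite set. There are points $z^1,\dots,z^k$ and a map $\chi$ into $[-1,1]^k$ such that $u(z)=\sum_i\chi_i(z)u(z^i)$ for all $u\in\mathcal U$ and all $z$.

*Proof.* Choose points maximizing the absolute determinant of a basis evaluated at them, and apply Cramer's rule. ∎

**Lemma C.3 (Freedman, 1975).** Let $S$ be a sum of martingale differences bounded by $a$, with predictable variation $W$. For $v,t>0$,
$$\mathbb P\big(|S|\ge2\sqrt{vt}+2at,\ W\le v\big)\le2e^{-t}.$$

## References

- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- Y. Baraud. Estimator selection with respect to Hellinger-type risks. *PTRF*, 2011.
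- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
- D. J. Foster and A. Krishnamurthy. Efficient first-order contextual bandits: prediction, allocation, and triangular discrimination. *NeurIPS*, 2021.
- D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
- Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
- N. Golowich, A. Moitra and D. Rohatgi. Exploring and learning in sparse linear MDPs without computationally intractable oracles. *STOC*, 2024.
- B. Hao, Y. Duan, T. Lattimore, C. Szepesvári and M. Wang. Sparse feature selection makes batch reinforcement learning more sample efficient. *ICML*, 2021.
- B. Hao, T. Lattimore, C. Szepesvári and M. Wang. Online sparse reinforcement learning. *AISTATS*, 2021. arXiv:2011.04018.
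- B. Hao, T. Lattimore and M. Wang. High-dimensional sparse linear bandits. *NeurIPS*, 2020.
- E. Hazan, S. Kakade, K. Singh and A. Van Soest. Provably efficient maximum entropy exploration. *ICML*, 2019.
- A. Huang, J. Chen and N. Jiang. Reinforcement learning in low-rank MDPs with density features. arXiv:2302.02252, 2023.
- K. Jang, C. Zhang and K.-S. Jun. PopArt: efficient sparse regression and experimental design for optimal sparse linear bandits. *NeurIPS*, 2022.
- C. Jin, Q. Liu and S. Miryoosefi. Bellman eluder dimension: new rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*, 2021.
- W. Kim, G. Iyengar and A. Zeevi. A doubly robust approach to sparse reinforcement learning. *AISTATS*, 2024.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- A. Wagenmaker, Y. Chen, M. Simchowitz, S. S. Du and K. Jamieson. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. arXiv:2201.11206, 2022.
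- A. Wagenmaker and K. Jamieson. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. arXiv:2207.02575, 2022.
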